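# Bidding Before Balancing for Datacenters: How Much Do Separate Markets Cost?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud service provider (CSP) that routes work to cheap electricity buys that electricity in day-ahead markets which clear separately. Its purchase in one market therefore cannot respond to the price in another. We determine the worst-case cost of this restriction up to a constant factor. We assume that the CSP is a price taker, that prices and workloads are nonnegative, finitely supported and independent of each other, and that routing is chosen after both are revealed. Let $S^*$ be the expected saving of a CSP that sees all day-ahead prices before buying, and let $D$ be the expected part of its day-ahead payment that selling back cannot recover. For independent prices, ordinary bidding curves save at least $(\sqrt{S^*+D}-\sqrt D)^2$. The loss is thus at most $2\sqrt{S^*D}$, whatever the number of datacenters, the topology, the capacities and the bandwidth costs. Explicit curves achieve this guarantee, and two datacenters can already lose half of what it permits. For correlated prices, we prove a bound in terms of a dependence profile. It is tight within a factor of 8 for every profile, throughout the range where it is nontrivial.**

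## I. Introduction

Geographical load balancing (GLB) lowers the electricity bill of a CSP by sending work to the datacenters where power is cheapest. From the first study [2] to recent work on AI fleets [3], its benefit has commonly been computed with all prices known. A CSP that buys in wholesale markets, however, must bid before any price is known. If it bids aggressively everywhere, it may buy the same energy many times over. If it bids cautiously, it may miss the one market that turns out to be cheap.

Zhang, Deng, Chen and Wang [1] optimized bidding and GLB jointly and showed that price uncertainty can be a blessing. Their routing fractions are fixed before the markets clear, which splits the bidding problem into one problem per market. They also assume independent prices and leave dependence as an open direction.

Fixing the routing in advance can give up almost the whole benefit of GLB. Take one unit of work and $N$ identical sites with free bandwidth. Each day-ahead price is independently zero with probability $N^{-1/2}$, and equals the real-time price otherwise. Fixed routing saves at most an $N^{-1/2}$ fraction of the bill. Routing after the markets clear saves a fraction tending to one.

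We therefore let the CSP bid first and route afterwards, and we ask: *how much of the full-information saving can separate bids capture?* We make the following contributions.

▷ In Sec. II and III, we formulate the problem and identify the quantity that governs it. This is the *deposit* $D$, the non-refundable part of the day-ahead payment of a fully informed CSP.

▷ In Sec. IV, we prove the main guarantee. Put $F=S^*+D$. With independent prices, separate bids lose at most $2(\sqrt{FD}-D)$. If the prices have dependence profile $h$, and $h(u)>0$ and $D\le u\,h(u)F$, they lose at most $2uF$. The key step is a coverage lemma for substitutes demand, proved by a fixed point over fictitious prices.

▷ In Sec. V, we give explicit curves for independent prices. The CSP bids a multiple of the informed purchase, averaged given the local price and then made monotone.

▷ In Sec. VI, we show that the first bound is tight within a factor of 2 for all $0<D<F$. The second is tight within a factor of 8 for every profile and every $u\le 1/2$ with $h(u)>0$.

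Related work is discussed in Sec. VII and limitations in Sec. VIII.

## II. Electricity Market Preliminary

We use the settlement rules of [1].

**Day-Ahead Market.** Market $j$ clears at a random price $P_j\ge0$ that the CSP cannot influence. The CSP's bids in this market amount to a non-increasing *bidding curve* $q_j\ge 0$. It receives $q_j(P_j)$ units and pays $P_j$ for each.

**Real-Time Market.** A shortage is bought at the real-time price. This price is independent of all other variables and is revealed after routing, so only its mean $\mu_j>0$ matters. A surplus is sold back at $\beta P_j$, where $\beta\in[0,1)$.

**Cost Structure.** Buying $y$ units at price $p$ and consuming $V$ units costs

$$py+\mu_j(V-y)^+-\beta p(y-V)^+=(1-\beta)py+\beta p\min(y,V)+\mu_j(V-y)^+. \tag{1}$$

Thus the CSP pays a deposit $(1-\beta)p$ on every unit it buys, and a further $\beta p$ on every unit it uses.

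If $p\ge\mu_j$, then (1) is at least $\mu_jV$, so buying nothing is best. We call a purchase *admissible* if it is zero in every market with $P_j\ge\mu_j$. From now on we consider only admissible purchases.

## III. System Model and Problem Formulation

### A. Workload and Geographical Load Balancing

There are $N$ regions, each with a datacenter and a market. The workload vector $U\ge0$ has finite support and is independent of $P$. Its coordinates may be arbitrarily correlated.

After seeing $P$ and $U$, the CSP routes an amount $\alpha_{ij}\ge0$ from region $i$ to datacenter $j$, at unit bandwidth cost $z_{ij}\ge0$. Some pairs $(i,j)$ may be forbidden. Given local-service fractions $\lambda_i$ and capacities $C_j$, the routing must satisfy

$$\sum_j\alpha_{ij}=U_i,\qquad \alpha_{ii}\ge\lambda_iU_i,\qquad V_j\triangleq\sum_i\alpha_{ij}\le C_j .$$

We assume that these constraints are feasible for every value of $U$. For $v,y\in\mathbb R_+^N$, define

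$$c_U(v)=\min_\alpha\Big[\sum_{i,j}z_{ij}\alpha_{ij}+\sum_j\mu_j(V_j-v_j)^+\Big],\qquad f_U(v)=c_U(0)-c_U(v),$$

$$G_U(y,p)=\max_{0\le v\le y}\,[f_U(v)-\beta p\cdot v].$$

Here $f_U(v)$ is the value of having $v$ for free. The expected cost without day-ahead purchases is $R=\mathbb E\,c_U(0)$.

For an admissible purchase, the last two terms of (1) equal $\min_{0\le v\le y}[\beta pv+\mu_j(V-v)^+]$. Under optimal routing, the saving from buying $y$ at prices $p$ is therefore

$$G_U(y,p)-(1-\beta)\,p\cdot y. \tag{2}$$

The function $G_U(\cdot,p)$ is concave, polyhedral and non-decreasing, and $G_U\le c_U(0)$.

### B. Dependence among Prices

The price vector $P$ has finite support. None of our bounds depends on the sizes of the supports.

***Definition 1:*** A *profile* is a continuous, convex, non-decreasing function $h:[0,1]\to[0,1]$ with $h(u)\le u$. The prices are *$h$-dependent* if

$$\mathbb E[\varphi(P_{-j})\mid P_j=s]\ \ge\ h\big(\mathbb E\,\varphi(P_{-j})\big)$$

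for every $j$, every value $s$ of $P_j$, and every $[0,1]$-valued function $\varphi$ of the other prices.

In words, learning one price cannot push the probability of an event about the others from $u$ to below $h(u)$. There are three basic examples.

- Independent prices have $h(u)=u$.
- If $\Pr(P_j=s\mid P_{-j})\ge\Pr(P_j=s)/\Gamma$ always holds, we may take $h(u)=u/\Gamma$. This allows a common factor that moves all markets.
- If conditioning on one price moves the law of the others by at most $\delta$ in total variation, we may take $h(u)=(u-\delta)^+$.

### C. Problem Formulation

We compare two ways of maximizing the expectation of (2).

**P1 (linked bids):** The purchase $X(P)$ may depend on all day-ahead prices, but not on the workload. The optimal saving is $S^*$.

**P2 (separate bids):** The purchase is $(q_j(P_j))_j$ with every $q_j$ non-increasing. The optimal saving is $S^{\rm sep}$.

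Fix an optimal rule $X$ for **P1**. Its *deposit* and *gross saving* are

$$D=(1-\beta)\,\mathbb E[P\cdot X],\qquad F=\mathbb E\,G_U(X,P)=S^*+D .$$

**Challenges.** First, routing and capacities couple the markets, so **P2** does not split by market or by region. Second, the energy that is useful in one market depends on all other prices, and it may be large only on rare events. Third, a single monotone curve must serve every workload scenario.

## IV. A Dimension-Free Guarantee for Separate Bids

### A. Main Result and Approach Sketch

***Theorem 1:*** In the model of Sec. III, let the prices be $h$-dependent. For every $u\in(0,1)$ with $h(u)>0$,

$$S^{\rm sep}\ \ge\ (1-u)\Big(F-\frac{D}{h(u)}\Big).$$

In particular, if $D\le u\,h(u)F$, then $S^{\rm sep}\ge(1-u)^2F$ and $S^*-S^{\rm sep}\le 2uF$.

***Corollary 1:*** If the prices are independent, then $S^{\rm sep}\ge(\sqrt F-\sqrt D)^2$. Consequently,

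$$S^*-S^{\rm sep}\ \le\ 2\big(\sqrt{FD}-D\big)\ \le\ 2\sqrt{S^*D}. \tag{3}$$

The total costs $\mathsf{Cost}^*=R-S^*$ and $\mathsf{Cost}^{\rm sep}=R-S^{\rm sep}$ satisfy

$$\mathsf{Cost}^{\rm sep}\le 2\sqrt{R\cdot\mathsf{Cost}^*}-\mathsf{Cost}^*.$$

*Proof:* The case $S^*=0$ is trivial. Otherwise take $u=\sqrt{D/F}$, or let $u\to0$ if $D=0$. Then (3) follows from $S^*=F-D$ and $\sqrt F-\sqrt D\le\sqrt{S^*}$. Since $F\le R$, we have $D\le\mathsf{Cost}^*$, and so

$$\sqrt F-\sqrt D=\frac{S^*}{\sqrt F+\sqrt D}\ \ge\ \sqrt R-\sqrt{\mathsf{Cost}^*}.$$

Squaring gives the last claim. ■

We prove Theorem 1 in three steps. We first show that bidding for frequently used quantities covers most of the demand. We then turn covered quantity into saving for a fixed workload. Finally, we merge the workload scenarios.

Write $|v|=\sum_jv_j$, let $\wedge$ denote the coordinatewise minimum, and let $\mathbf 1$ be the all-ones vector. Fix a workload $U$ and $\varepsilon>0$, and put

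$$f^\varepsilon(v)=f_U(v)-\tfrac\varepsilon2\|v\|^2,\qquad \sigma(r)=\max_{v\ge0}\,[f^\varepsilon(v)-r\cdot v].$$

The unique maximizer $x(r)$ is the *demand* at prices $r$. The quadratic term serves only to break ties.

***Proposition 1:*** The following properties hold.

- (a) For $d\ge0$, the increment $f^\varepsilon(v+d)-f^\varepsilon(v)$ is non-increasing in $v$.
- (b) $x=-\nabla\sigma$ is continuous, and $x_j(r)=0$ if $r_j\ge\mu_j$.
- (c) $x_j(r)$ is non-decreasing in $r_k$ for $k\ne j$.
- (d) $|x(r)|$ is non-increasing in every $r_k$. Hence $x_j(r)$ is non-increasing in $r_j$.
- (e) $x(r+\tau\mathbf 1)$ is non-increasing in $\tau$.

These are standard properties of network flows [18], and we include a proof in the Appendix. Properties (c) and (d) are known as substitutability and the law of aggregate demand [17].

We also use Kakutani's theorem [20]: a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.

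### B. Frequently Used Quantities Cover Most of the Demand

Let $r\ge0$ be a random price vector with finite support, and let $u\in(0,1)$. For $s\ge0$, define

$$y_j(s)=\max\big\{y\ge0:\ \mathbb E\min\big(x_j(s,r_{-j}),\,y\big)\ge uy\big\}. \tag{4}$$

The expectation uses the unconditional law of $r_{-j}$. Thus $y_j(s)$ is the largest quantity of which a fraction $u$ is used on average. By (b) and (d), $y_j$ is non-increasing and vanishes on $[\mu_j,\infty)$. Write $y(r)=(y_j(r_j))_j$.

***Lemma 1 (Coverage):*** Whatever the dependence among the coordinates of $r$,

$$\mathbb E\,|x(r)\wedge y(r)|\ \ge\ (1-u)\,\mathbb E\,|x(r)|.$$

*Proof:* We add a fictitious seller to each market. Their prices will be low enough that the remaining real purchases fit under $y$, and high enough that little is bought from them.

Let $\Omega_j$ be the support of $r_j$ together with one larger point $\bar s_j\ge\mu_j$. Given distributions $m_j$ on $\Omega_j$, draw $\pi_j\sim m_j$ independently of each other and of $r$. For $s\in\Omega_j$, put

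$$\xi_j(s)=\mathbb E\,x_j(s,\pi_{-j}),\qquad \zeta_j(s)=\mathbb E\,x_j\big(s,(r\wedge\pi)_{-j}\big),\qquad g_j=u\xi_j-\zeta_j .$$

*Choice of the fictitious prices.* Map $m=(m_j)_j$ to the set of all $m'$ such that, for every $j$,

$$\sum_s m_j'(s)g_j(s)\ge0,\qquad m_j'\big((s,\infty)\big)\,g_j(s)\le0\quad\forall s\in\Omega_j, \tag{5}$$

where $g_j$ is computed from $m$. This set is convex. It is nonempty: since $g_j(\bar s_j)=0$, there is a smallest $s$ with $g_j(s)\ge0$, and the point mass there satisfies (5). The graph is closed because $g_j$ is continuous in $m$. Let $m$ be a fixed point.

*Real purchases are covered.* Define

$$B_j(r)=\mathbb E_\pi\big[x_j(r\wedge\pi)\,\mathbb 1\{r_j<\pi_j\}\big].$$

By (c), for every $s\in\Omega_j$ and every $r_{-j}$,

$$\mathbb E_\pi\,x_j\big(s,(r\wedge\pi)_{-j}\big)\le\min\big(x_j(s,r_{-j}),\ \xi_j(s)\big). \tag{6}$$

Suppose that $\Pr(\pi_j>s)>0$. Then (5) gives $\zeta_j(s)\ge u\xi_j(s)$. Averaging (6) over $r_{-j}$ shows that $\xi_j(s)$ is feasible in (4), so $\xi_j(s)\le y_j(s)$. If instead $\Pr(\pi_j>s)=0$, then $B_j(r)=0$ whenever $r_j=s$. Using (6) once more, in both cases

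$$B_j(r)\le\min\big(x_j(r),\,y_j(r_j)\big).$$

*Fictitious purchases are small.* By the first condition in (5),

$$\mathbb E\big[x_j(r\wedge\pi)\,\mathbb 1\{\pi_j\le r_j\}\big]\le\mathbb E\,\zeta_j(\pi_j)\le u\,\mathbb E\,\xi_j(\pi_j)=u\,\mathbb E\,x_j(\pi).$$

Sum over $j$ and apply (d) twice:

$$\mathbb E|B(r)|\ \ge\ \mathbb E|x(r\wedge\pi)|-u\,\mathbb E|x(\pi)|\ \ge\ (1-u)\,\mathbb E|x(r\wedge\pi)|\ \ge\ (1-u)\,\mathbb E|x(r)|.\qquad■$$

**Remark.** The proof uses only (c), (d) and the vanishing of demand at high prices. It therefore applies equally to the map $x(\cdot+\tau\mathbf 1)$ for any $\tau\ge0$.

### C. From Quantity to Saving for a Fixed Workload

***Lemma 2:*** With $W=x(r)\wedge y(r)$, we have $\mathbb E[f^\varepsilon(W)-r\cdot W]\ge(1-u)\,\mathbb E\,\sigma(r)$.

*Proof:* Fix $r$ and $\delta>0$. For $k\ge0$, let

$$x^k=x(r+k\delta\mathbf 1),\qquad v^k=x^k\wedge y(r),\qquad d^k=v^k-v^{k+1}.$$

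These vectors vanish for large $k$. By (e), $0\le d^k\le x^k-x^{k+1}$, and hence $v^{k+1}\le x^k-d^k$. Property (a) and the optimality of $x^k$ give

$$f^\varepsilon(v^k)-f^\varepsilon(v^{k+1})\ \ge\ f^\varepsilon(x^k)-f^\varepsilon(x^k-d^k)\ \ge\ (r+k\delta\mathbf 1)\cdot d^k .$$

Summing over $k$ yields $f^\varepsilon(W)-r\cdot W\ge\delta\sum_{k\ge1}|v^k|$. Letting $\delta\to0$,

$$f^\varepsilon(W)-r\cdot W\ \ge\ \int_0^\infty|x(r+\tau\mathbf 1)\wedge y(r)|\,d\tau. \tag{7}$$

Now apply Lemma 1 to $x(\cdot+\tau\mathbf 1)$. By (e), the quantities (4) for this map are at most $y_j$. Therefore

$$\mathbb E\,|x(r+\tau\mathbf 1)\wedge y(r)|\ge(1-u)\,\mathbb E\,|x(r+\tau\mathbf 1)| .$$

Integrate over $\tau$. The claim follows from (7) and the identity $\sigma(r)=\int_0^\infty|x(r+\tau\mathbf 1)|\,d\tau$, which holds by (b). ■

The next lemma allows an arbitrary deposit per unit. Both of our later arguments need this freedom.

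***Lemma 3:*** Let the prices be $h$-dependent with $h(u)>0$, and fix $U$. Let $t_j\ge0$ be any function of $P_j$. Put $r_j=\beta P_j+t_j/h(u)$ and $Y=y(r)$. Then

$$\mathbb E[G_U(Y,P)-t\cdot Y]\ \ge\ (1-u)\,\mathbb E\Big[G_U(X,P)-\frac{t\cdot X}{h(u)}\Big]-\frac\varepsilon2\,\mathbb E\|X\|^2 .$$

*Proof:* Fix a value $s$ of $P_j$. It determines $r_j$ and $Y_j$. If $Y_j>0$, then $\varphi=\min(x_j(r_j,r_{-j}),Y_j)/Y_j$ is a $[0,1]$-valued function of $P_{-j}$. Its unconditional mean is at least $u$ by (4). Definition 1 then gives $\mathbb E[W_j\mid P_j=s]\ge h(u)Y_j$.

It follows that $\mathbb E[t\cdot Y]\le\mathbb E[t\cdot W]/h(u)$. Since $W\le Y$, Lemma 2 gives

$$\mathbb E[G_U(Y,P)-t\cdot Y]\ \ge\ \mathbb E[f^\varepsilon(W)-r\cdot W]\ \ge\ (1-u)\,\mathbb E\,\sigma(r).$$

Finally, let $v\le X$ attain $G_U(X,P)$. Then

$$\sigma(r)\ \ge\ f^\varepsilon(v)-r\cdot v\ \ge\ G_U(X,P)-\frac{t\cdot X}{h(u)}-\frac\varepsilon2\|X\|^2.\qquad■$$

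### D. One Monotone Curve for All Workloads

*Proof of Theorem 1:* The bound is continuous in $u$. We may therefore assume that $u$ is at distance at least $\gamma>0$ from the probability of each of the finitely many events determined by $P$.

*Splitting the deposit.* Let $\omega$ range over the values of $U$. A *split* assigns, to each $j$ and each value $s$ of $P_j$, numbers $t_j^\omega(s)\ge0$ with

$$\sum_\omega\Pr(U=\omega)\,t_j^\omega(s)=(1-\beta)s. \tag{8}$$

The splits form a compact convex set. Applying the construction of Lemma 3 to workload $\omega$ and deposits $t^\omega$ gives the quantities

$$Y_j^\omega(s)=y_j^\omega\big(\beta s+t_j^\omega(s)/h(u)\big).$$

*Continuity.* These quantities are continuous in the split. To see this, let $Z\ge0$ be a function of $P$, and let $y(Z)$ be the largest zero of

$$\ell_Z(y)=\mathbb E\min(Z,y)-uy.$$

This function is concave and piecewise linear, with slopes $\Pr(Z>y)-u$. Beyond $y(Z)$ its slope is negative, and hence at most $-\gamma$. So $|Z-Z'|\le\delta$ implies $|y(Z)-y(Z')|\le\delta/\gamma$. Continuity now follows from (b).

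*The curves.* Map a split $t$ to the set of splits that, for every $(j,s)$, are positive only on scenarios maximizing $Y_j^\omega(s)$ under $t$. Kakutani's theorem gives a fixed point $t$. Define $q_j(s)=\max_\omega Y_j^\omega(s)$. Then

$$t_j^\omega(s)>0\quad\Longrightarrow\quad Y_j^\omega(s)=q_j(s). \tag{9}$$

These curves are admissible. If $s\ge\mu_j$, some $\omega$ has $t_j^\omega(s)\ge(1-\beta)s>0$. The argument of $y_j^\omega$ is then at least $s$, so (9) gives $q_j(s)=0$.

They are also non-increasing. Suppose that $s<s'$ and $q_j(s)<q_j(s')$. By (9), every $\omega$ with $t_j^\omega(s')>0$ has $Y_j^\omega(s')>Y_j^\omega(s)$. Since $y_j^\omega$ is non-increasing, this forces $t_j^\omega(s')<t_j^\omega(s)$. Then (8) gives $(1-\beta)s'\le(1-\beta)s$, a contradiction.

*The saving.* Write $q=(q_j(P_j))_j$. By (2), (8) and the independence of $U$ and $P$, the expected saving of $q$ is

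$$\sum_\omega\Pr(U=\omega)\,\mathbb E[G_\omega(q,P)-t^\omega\cdot q].$$

We have $G_\omega(q,P)\ge G_\omega(Y^\omega,P)$, and $t^\omega\cdot q=t^\omega\cdot Y^\omega$ by (9). By Lemma 3 and (8), the saving is at least

$$(1-u)\big(F-D/h(u)\big)-\tfrac\varepsilon2\,\mathbb E\|X\|^2.$$

Let $\varepsilon\to0$. ■

## V. Explicit Bidding Curves

With independent prices, the CSP need not compute any fixed point. For a parameter $a>0$, it proceeds as follows.

1. Solve the informed purchase problem, a linear program for each price vector, to obtain $X$.
2. Set $q_j(s)=a\,\mathbb E[X_j\mid P_j=s]$.
3. Start with each price value as its own block. While a block has a smaller quantity than the next higher-priced block, merge the two and assign their probability-weighted mean.

Step 3 is the usual ironing operation [22]. It ends with a non-increasing curve and leaves the zeros at prices $s\ge\mu_j$ unchanged.

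***Theorem 2:*** If the prices are independent, these curves save at least $\frac a{1+a}F-aD$. For $0<D<F$, the choice $a=\sqrt{F/D}-1$ gives $(\sqrt F-\sqrt D)^2$.

*Proof:* First consider the curves of Step 2. Their expected deposit is $aD$. Fix $U$, and let $\nu(P)$ be a supergradient of $G_U(\cdot,P)$ at $q$. It exists because $G_U(\cdot,P)$ is polyhedral, and it is nonnegative because $G_U(\cdot,P)$ is non-decreasing.

Apply Lemma 3 with $t_j=\mathbb E[\nu_j\mid P_j]$ and $h(u)=u=1/(1+a)$. Both $Y_j$ and $q_j$ are functions of $P_j$ alone, and $(1-u)/u=a$. Therefore

$$\begin{aligned}\mathbb E\,G_U(q,P)&\ge\mathbb E[G_U(Y,P)-\nu\cdot(Y-q)]\\&=\mathbb E[G_U(Y,P)-t\cdot Y]+a\,\mathbb E[t\cdot X]\\&\ge\frac a{1+a}\,\mathbb E\,G_U(X,P)-\frac\varepsilon2\,\mathbb E\|X\|^2 .\end{aligned}$$

Letting $\varepsilon\to0$ and averaging over $U$ proves the bound for these curves.

It remains to show that a merge does not reduce the saving. Fix the other curves. Let $J(y,s)$ be the expectation of (2) over $U$ and $P_{-j}$ when market $j$ has quantity $y$ and price $s$. By independence, the saving is $\mathbb E\,J(q_j(P_j),P_j)$.

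With all other variables fixed, $G_U$ has the form

$$\max_{0\le v\le y}[\psi(v)-\beta sv]=\psi(0)+\int_0^y(\psi'(v)-\beta s)^+dv$$

for a concave function $\psi$. Hence $J$ is concave in $y$, and $J(y',s)-J(y,s)$ is non-increasing in $s$ whenever $y<y'$.

Suppose that the lower-priced block has quantity $y$ and the higher-priced block has $y'>y$. On their union, draw the quantity from $\{y,y'\}$ with the same probabilities, but independently of the price. The monotonicity of the increment shows that this does not reduce the saving. By concavity, neither does replacing the random quantity by its mean. ■

## VI. Impacts of Price Uncertainty and Dependence

We now show that price uncertainty alone produces losses of the order allowed by Theorem 1.

***Theorem 3:*** Fix any $\beta\in[0,1)$.

(i) For all $0<D<F$, there is an instance with these values, two datacenters, independent prices and a deterministic workload, in which $S^*-S^{\rm sep}=\sqrt{FD}-D$.

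(ii) For every profile $h$ and every $u\in(0,1/2]$ with $h(u)>0$, there is an instance with $h$-dependent prices and a deterministic workload in which $0<D\le u\,h(u)F$ and $S^*-S^{\rm sep}\ge uF/4$.

*Proof:* All instances have one unit of work that may be routed to any site. For $t\in(0,1)$, put $b=t/(1-\beta)$, and let every real-time price be $\mu=\beta b+1>b$. There are two kinds of sites.

- A *paid* site has capacity 1, no bandwidth cost, and price $b$ or $\mu$.
- A *free* site has bandwidth cost $\beta b$, and price $0$ or $\mu$.

Call a site *cheap* if its price is below $\mu$. Every instance contains a paid site. For admissible $y$ we then have

$$G_U(y,p)=\min\Big(1,\sum_j\min(y_j,C_j)\Big),$$

and the deposit is $t$ per unit bought at a paid site.

(i) Let $t\le\eta<1$. Take one paid site that is always cheap, and one free site of capacity 1 that is cheap with probability $1-\eta$. Linked bids use the paid site only when the free one is expensive, so $F=1$ and $D=\eta t$.

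Separate bids buy a fixed amount $y\in[0,1]$ at the paid site, and save at best $1-\eta(1-y)-ty$. Hence $S^{\rm sep}=1-t$, and

$$S^*-S^{\rm sep}=t(1-\eta). \tag{10}$$

Taking $t=\eta$ gives the loss $\sqrt D-D$. Scaling the workload and capacities gives any $F$.

(ii) If $h(u)\ge u/2$, use (10) with $\eta=u$ and $t=h(u)$. Otherwise put

$$t=h(u)<\tfrac14,\qquad \kappa=\frac tu<\tfrac12,\qquad \kappa'=\frac{1-t}{1-u}>1.$$

A hidden state is *scarce* with probability $u$ and *normal* otherwise. Fix a small $\delta>0$. There are $n$ paid sites, and $n$ free sites of capacity $1/(n\delta\kappa')$. Given the state, the sites are cheap independently, with probability $\delta\kappa$ if it is scarce and $\delta\kappa'$ if it is normal. Each site is then cheap with overall probability $\delta$.

We first check Definition 1. Let $\theta$ be the probability of the scarce state given one price. Let $\varphi_1$ and $\varphi_0$ be the means of $\varphi$ in the scarce and normal states. We need

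$$\theta\varphi_1+(1-\theta)\varphi_0\ \ge\ h\big(u\varphi_1+(1-u)\varphi_0\big).$$

By convexity it suffices to check the corners of $[0,1]^2$. These require $h(u)\le\theta\le1-h(1-u)$. Convexity, $h(u)<u$ and $h(1)\le1$ imply $h(1-u)<1-u$, so $u$ lies in the interior of this interval. A cheap price gives $\theta=h(u)$. An expensive price gives $\theta=(u-\delta t)/(1-\delta)$, which lies in the interval when $\delta$ is small.

Let $d=1-\kappa/\kappa'\in(1/2,1)$. As $n\to\infty$, the total capacity of the cheap free sites tends in probability to $1$ in the normal state and to $1-d$ in the scarce state. A cheap paid site exists with probability tending to one. Hence $F\to1$ and $D\to tud<u\,h(u)$.

Now let separate curves bid a total of $Q$ at price $b$ at the paid sites. Their expected deposit is $t\delta Q$. In the scarce state, the mean of $G_U$ is at most $1-d+\delta\kappa Q$. Since $u\kappa=t$, their saving is at most

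$$(1-u)+u(1-d+\delta\kappa Q)-t\delta Q=1-ud.$$

Therefore $S^*-S^{\rm sep}\ge ud(1-t)-o(1)\ge 3u/8-o(1)$. A large $n$ gives the claim. ■

**Remarks.** (i) For $h(u)=u/\Gamma$ and $D/F\le\rho\le1/(4\Gamma)$, the worst-case value of $(S^*-S^{\rm sep})/F$ lies between $\frac14\sqrt{\Gamma\rho}$ and $2\sqrt{\Gamma\rho}$. Dependence of this kind acts like a $\Gamma$-fold larger deposit.

(ii) Concavity and diminishing returns alone do not imply (3), even with a larger constant. Take $\beta=0$ and replace the network value by

$$f(y)=\min\Big\{2,\ \sum_j\big[\min(1,y_j/\delta)+\min(1,y_j)\big]\Big\}.$$

Let each of $N\ge2$ prices independently be $t=2^{1-N}$ or prohibitive, with equal probability. As $\delta\to0$, linked bids pay only when exactly one market is cheap, so $D\to Nt^2/2$ while $F\le2$. A separate bid $y_j\in[0,1]$ costs $ty_j/2$ and forgoes at least $t(1-y_j)/2$. Thus $F-S^{\rm sep}\ge Nt/2$, and in the limit the loss is at least $\frac12(1-t)\sqrt N\cdot\sqrt{FD}$.

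## VII. Related Work

**Bidding with GLB.** Optimal bids for geo-distributed datacenters are derived in [4], [5] for known workloads, and in [1] for uncertain workloads with routing fixed in advance. To our knowledge, no earlier work bounds the gap to full price information in general capacitated networks.

**Linked and Separate Markets.** Virtual links [6] let a market operator clear load shifts directly. Hübner and Hug [7] bound the loss from a limited number of package bids by a Wasserstein distance between price distributions. Rostek and Yoon [8] compare separately and jointly cleared exchanges in a quadratic-Gaussian equilibrium model. Gerding *et al.* [9] characterize optimal bids in simultaneous auctions for perfect substitutes. For subadditive values and arbitrary price distributions, Feldman *et al.* [10] secure half the value of a fixed bundle, less its expected price. They use an independent copy of the prices, whereas our fictitious prices are chosen by a fixed point.

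**Correlation Gaps.** Replacing a coordinated choice by independent ones keeps a $1-1/e$ fraction of a monotone submodular value [11]. Tang, Wu and Wu [12] use the conditional means of Step 2 in Sec. V, with $a=1$, and keep a $0.718$ fraction in fractional matching. In their settings, these constants are better than our $1/2$ at $a=1$, but they leave a fixed fraction of the value lost. Our fraction $a/(1+a)$ tends to one, which is why the loss vanishes with the deposit. Keeping frequently used elements is also the idea behind the sparsifiers of [15], [16].

**Cost-Minimization Prophet Inequalities.** For a single sequential choice among independent costs in $[1,b]$, Li and Wu [14] prove a competitive ratio of $2\sqrt b$ and show that its order is optimal. Theorem 3(i) adapts the two-variable hard instance of [13], [14]. Our upper bounds concern simultaneous decisions and cover divisible quantities, networks, random demand and correlated prices.

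**Tools.** The splitting of the deposit in Sec. IV-D follows the idea of scenario multipliers in stochastic programming [21].

## VIII. Concluding Remarks

For a price-taking CSP that routes after the markets clear, the worst-case loss from separate bidding is determined, up to a constant, by the gross saving, the deposit and the dependence among prices. With independent prices, the loss is at most twice the geometric mean of the informed saving and the deposit. Given these quantities, neither the size of the network nor workload uncertainty changes the order of the worst case.

Several questions remain. We have not closed the factors 2 and 8 between the upper and lower bounds. Our explicit curves require independent prices, and we report no trace-driven evaluation. The model excludes market power, negative prices, limits on the number of bids, and workloads that are correlated with prices.

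## Appendix

### A. Proof of Proposition 1

We use two standard facts [19]. A concave function of the difference of two coordinates is supermodular. Maximizing a supermodular function over some of its coordinates leaves a supermodular function of the others. In both facts the value $-\infty$ is allowed.

The quantity $c_U(v)$ is the value of a minimum-cost flow problem. Its nodes are a balancing node $0$, two nodes $j,j'$ for each datacenter, and a node $i''$ for each region. Node $j$ injects $v_j$, and node $i''$ withdraws $U_i$. The arcs are:

- $0\to j$, with cost $\mu_j$, for real-time purchases;
- $j\to0$, with cost zero, for unused energy;
- $j\to j'$, with cost zero and capacity $C_j$;
- $j'\to i''$ for each allowed pair, with cost $z_{ij}$ and, when $i=j$, lower bound $\lambda_iU_i$.

Linear programming duality gives

$$c_U(v)=\max_\rho\Big[H(\rho)-\sum_jv_j(\rho_j-\rho_0)\Big],$$

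where $\rho$ ranges over node potentials and

$$H(\rho)=\sum_iU_i(\rho_{i''}-\rho_0)+\sum_{\text{arcs }k\to l}\ \inf_{w}\,(\mathrm{cost}_{kl}+\rho_k-\rho_l)\,w .$$

Each infimum is over the allowed flow values on the arc. The function $H$ is a sum of concave functions of differences. It is therefore supermodular, and it is unchanged when a constant is added to all potentials.

(a) Set $\rho_0=0$. The maximand is supermodular in $(-v,\rho)$, so $c_U$ is supermodular. It is also convex. Its increments along each coordinate are thus non-decreasing in every coordinate, and by telescoping so are its increments along any $d\ge0$. The same holds for $\|v\|^2$, which proves (a).

(b) Since $f^\varepsilon$ is strongly concave, $\sigma$ is continuously differentiable with gradient $-x$. A unit at site $j$ raises $f_U$ by at most $\mu_j$. So if $r_j\ge\mu_j$, lowering a positive $v_j$ to zero strictly improves $f^\varepsilon(v)-r\cdot v$.

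(c)–(e) For a scalar $r_0$, duality for convex quadratic programs gives

$$\Phi(r_0,r)\triangleq c_U(0)-\sigma(r-r_0\mathbf 1)=\max_{\rho:\,\rho_0=r_0}\Big[H(\rho)-\frac1{2\varepsilon}\sum_j\big((\rho_j-r_j)^+\big)^2\Big].$$

The maximand is supermodular in $(\rho,r)$, so $\Phi$ is supermodular. Each partial derivative of $\Phi$ is therefore non-decreasing in every other variable. These derivatives are

$$\frac{\partial\Phi}{\partial r_j}=x_j(r-r_0\mathbf 1),\qquad \frac{\partial\Phi}{\partial r_0}=-|x(r-r_0\mathbf 1)|.$$

Monotonicity of the first in $r_k$ and in $r_0$ gives (c) and (e). Monotonicity of the second in $r_k$ gives (d). ■
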